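# Blind Subspace Detection through Few-Bit Converters: The Minimax Limit for Signals Buried in Unknown Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume correlation detector finds a subspace signal in unknown low-rank clutter without training data. Its noiseless form is indifferent to the clutter power, but this depends on having exact samples. We determine, up to logarithmic factors, the weakest detectable target when each antenna has a converter of finite resolution. With $n$ antennas, $m$ snapshots, incoherent strong clutter of rank $r$, quantization step $\Delta$ and thermal noise amplitude $\sigma\le\Delta$, the limiting target power is
$$\frac{\Delta\,\bigl(\sigma+\Delta r/\min(n,m)\bigr)}{n\sqrt m}.$$
This lies below the usual quantization noise limit by a factor of up to $\min(n,m)/r$. A polynomial-time detector attains it, even with one bit per sample. For ranks from 20 up to nearly $\sqrt{\min(n,m)}$, no thresholds chosen in advance do better. For $r\ge\ln^2(nm)$, adapting the thresholds to past data does not help either.

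## I. Introduction

We study the following finite-resolution form of the problem of Shi, Zhang and Wang [1].

**Problem 1.** Let $S\in[-1,1]^{n\times d}$ span a known target subspace, and let $A\in\mathbb R^{n\times r}$ span an unknown clutter subspace. An array receives $m$ snapshots under one of the hypotheses
$$\mathcal H_1:\ y_t=Ax_t+\sqrt\rho\,S\xi_t+\sigma w_t,\qquad \mathcal H_0:\ y_t=Ax_t+\sigma w_t,$$
where $x_t,\xi_t,w_t$ are independent standard Gaussian vectors. The clutter power at each antenna is at most $\kappa$. Each coordinate of $y_t$ is observed only through comparisons with $q$ thresholds, so a $b$-bit converter has $q=2^b-1$. How small can $\rho$ be if the hypotheses are to be distinguished?

The matched subspace detector [2] needs the clutter subspace. The detector of [1] and its successors, such as [3], remove that need. Without noise, $r+1$ exact snapshots decide the question whatever the value of $\kappa$. A converter, however, must spread its thresholds over the range of the clutter. Its step is then about $\Delta=\sqrt\kappa/q$, and strong clutter can push the target far below one step.

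The customary remedy is to treat the quantization error as white noise of variance about $\Delta^2$, which dithering justifies to second order [4]. If that noise were Gaussian, the limit would be $\Delta^2/(n\sqrt m)$. Covariance estimators for dithered one-bit data [5] pay for noise of this size, and one-bit matrix completion [6] is analysed with noise comparable to the entries. The recent one-bit detector of [7] assumes that each clutter sample is weak relative to the thermal noise, which is the opposite of our regime.

Two known effects suggest that more is possible. Consistent reconstruction from quantized data beats linear averaging when the measurement vectors are known [8]–[10]. Entrywise transformations improve spectral detection in non-Gaussian noise [11]. In Problem 1, however, both factors of the clutter matrix are unknown, and the target may be much smaller than the error of the clutter estimate.

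In this paper we show that the limit is
$$\rho_\star=\frac{\Delta\,(\sigma+\Delta r/\nu)}{n\sqrt m},\qquad \nu=\min(n,m). \tag{1}$$
Thus unknown clutter acts like extra thermal noise of amplitude $\Delta r/\nu$. For a one-bit array with $m=n$ and little thermal noise, the tolerable clutter-to-target ratio is $n^{5/2}/r$, against $n^{3/2}$ in the white noise model. To our knowledge, this is the first matching pair of bounds for blind detection from quantized data.

Section II fixes the model and the tools. Section III explains the idea without thermal noise. Section IV gives the detector and the theorems, which are proved in the appendices.

## II. Preliminary Background

### A. Receivers and clutter

Put $N=nm$ and $\ell=\ln N$. We write $a\lesssim b$ if $a\le\ell^c b$ for an absolute constant $c$. Throughout, $N$ is large, and all limits are uniform in the other parameters. Matrix norms are operator norms unless marked $F$.

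A *receiver* chooses $q$ thresholds for every antenna and snapshot, possibly at random, and decides from the comparisons. It is *adaptive* if the thresholds for snapshot $t$ may depend on earlier outputs, and *nonadaptive* otherwise. It knows every parameter except $A$.

We assume
$$\|S\|^2\ge n/4,\qquad d\le\ell,\qquad 0\le\sigma\le\Delta,\qquad 1\le r\le\sqrt\nu/\ell^{c_0}, \tag{2}$$
where $c_0$ is a large absolute constant. Let $a_i^\top$ be the rows of $A$, and let $P_A^\perp$ project onto the orthogonal complement of its range. The clutter class $\mathcal A$ is defined by
$$\|a_i\|^2\le\kappa,\qquad a_i^\top(A^\top A)^{-1}a_i\le\frac{\ell^2r}{n},\qquad A^\top A\succeq\frac{n\Delta^2}{\ell^2r}I,\qquad \|P_A^\perp S\|^2\ge\frac n{\ell^2}. \tag{3}$$
So the clutter is spread over the array, its weakest mode is visible through the converters, and some target direction lies outside it. The two subspaces may overlap. The *risk* of a receiver is the supremum over $\mathcal A$ of the sum of its two error probabilities.

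### B. Signed volumes

For $n\times r$ matrices $U,Z$ and vectors $s,z$, the Schur complement formula gives
$$\frac{\det([U,s]^\top[Z,z])}{\det(U^\top Z)}=s^\top z-s^\top Z(U^\top Z)^{-1}U^\top z. \tag{4}$$
The case $U=Z$, $s=z$ is the base-times-height identity for volumes used in [1]. The left side vanishes when $z$ lies in the range of $Z$. Unlike a volume, it has a sign, so errors can cancel across snapshots.

### C. Probability tools

Besides standard Gaussian tail and singular value bounds, we use two results.

The first is Bernstein's inequality [14]. Let $M_e$ be independent centered matrices with dimensions at most $N$ and $\|M_e\|\le b$. Suppose that $\|\sum\mathbb EM_eM_e^\top\|$ and $\|\sum\mathbb EM_e^\top M_e\|$ are at most $v$. Then $\|\sum M_e\|\lesssim\sqrt v+b$ with probability at least $1-N^{-10}$.

The second follows from [15, Proposition 10.4]. Let $r\ge20$ and $2\le k\le r/2$. The least singular value $\omega$ of a $k\times r$ matrix with independent $\mathcal N(0,1/r)$ entries satisfies
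$$\mathbb P\{\omega\le1/(2et)\}\le t^{-(r-k+1)},\qquad t\ge1. \tag{5}$$

## III. Quantized Detection in a Noiseless Environment

### A. Main idea

A threshold far from a good prediction of a sample carries no information about the target. It only adds noise, so it should be ignored. This can be done without bias.

**Lemma 1.** Let $\Delta'=2D/q$, and take the thresholds $\tau_k=-D+(k+u)\Delta'$, $0\le k<q$, with $u$ uniform on $[0,1)$. For a fixed interval $J\subseteq[-D,D]$ and a fixed $y\in J$, define the *reading*
$$z=\operatorname{mid}(J)+\frac{\Delta'}2\sum_{\tau_k\in J}\operatorname{sign}(y-\tau_k). \tag{6}$$
Then $\mathbb Ez=y$, $|z-y|\le\Delta'$ and $\operatorname{Var}z\le\Delta'|J|/2$.

*Proof.* Let $N_1$ and $N_2$ count the thresholds in the parts of $J$ below and above $y$. The mean of each count is the length of its part divided by $\Delta'$. Hence
$$z-y=\tfrac{\Delta'}2\bigl[(N_1-\mathbb EN_1)-(N_2-\mathbb EN_2)\bigr].$$
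Each count takes at most two adjacent integer values. It therefore deviates from its mean by less than one, and its variance is at most its mean. ∎

A prediction with error $h$ thus reduces the variance from $\Delta^2$ to about $\Delta h$. A rank-$r$ fit to these readings has error about $\sqrt{\Delta h\,r/\nu}$. Repeating the two operations drives $h$ to the fixed point $\Delta r/\nu$. Beamforming and averaging then give (1).

### B. Why the iteration must stop there

Each snapshot has $r$ unknown clutter coefficients. A small random change in them can move about $r$ coordinates independently. If its amplitude is somewhat below $\Delta r/n$, fewer than $r$ coordinates are close enough to a threshold to notice it. On those coordinates it looks like thermal noise. The $r$ unknown loadings of each antenna act in the same way, with amplitude $\Delta r/m$. Appendix B turns this observation into a proof.

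## IV. The Quantized Volume Correlation Detector in a Noisy Environment

### A. The proposed detector

**Initial step.** Use the thresholds of Lemma 1 with $D=3\ell\sqrt\kappa$ and an independent $u$ for every sample. Let $g=\lceil\ell^2\rceil$. Assign each antenna independently and uniformly to one of $g$ row groups. Form $g$ disjoint column groups of $m'=\lfloor m/g\rfloor$ snapshots. A *block* is a pair $(I,T)$ of a row group and a column group.

For an absolute constant $c_2$, set
$$h_*=\ell^{c_2}\bigl(\sigma+\Delta r/\nu+r\sqrt\rho\bigr),\qquad h_0=\Delta,\qquad h_k=\sqrt{h_{k-1}h_*}.$$
Put $k_*=0$ if $h_*\ge\Delta$, and $k_*=\lceil\log_2\ell\rceil$ otherwise. The *level-0 reading* of a block applies (6) with $J=[-D,D]$.

**Step 1 (pilot bases).** Reserve groups $I_*$ and $T_*$. For every other row group $I$, take the top $r$ left singular vectors of the level-0 reading of $(I,T_*)$. Shrink any row of norm above $2\ell^2\sqrt{r/n}$ to that norm, and call the result $U_I$. Define $V_T$ likewise from the right singular vectors of $(I_*,T)$, with radius $2\ell^2\sqrt{r/m}$.

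**Step 2 (refined readings).** To read $(I,T)$ at level $k\ge1$, take two unused groups $I'$ and $T'$. Recursively read the three *children* $(I,T')$, $(I',T)$ and $(I',T')$ at level $k-1$. Write $Z$ for these readings, and put $U=U_{I'}$ and $V=V_{T'}$. Form the prediction
$$\widehat C_{IT}=Z_{IT'}V\,(U^\top Z_{I'T'}V)^{-1}U^\top Z_{I'T}. \tag{7}$$
Apply (6) to each entry with $J=[\widehat C_{it}-h_k,\widehat C_{it}+h_k]\cap[-D,D]$.

**Step 3 (test).** Fix groups $I_1,I_2,T_1,T_2$ before Step 2, and read their four blocks at level $k_*$. With $V=V_{T_1}$, compute for $a=1,2$
$$W_a^\top=S_{I_a}^\top-S_{I_a}^\top Z_{I_aT_1}V\,(U_{I_a}^\top Z_{I_aT_1}V)^{-1}U_{I_a}^\top,\qquad B_a=W_a^\top Z_{I_aT_2}.$$
Declare a target if
$$\mathcal T=\operatorname{tr}(B_1B_2^\top)>\rho n^2m/\ell^{11}.$$
If an inverse does not exist or an interval is empty, decide arbitrarily.

*Remark 1.* Each entry of $B_a$ is a ratio (4), so $\mathcal T$ correlates signed volumes from two subarrays. As in [1], no snapshot is assumed free of the target. Formula (7) is a generalized Nyström approximation [13].

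*Remark 2.* The recursion consumes at most $2\cdot3^{k_*}<g-3$ groups of each kind, so the detector is well defined and runs in polynomial time. No block is read twice. Indeed, the most recently introduced group of a child identifies its parent, and siblings are distinct.

### B. Theoretical properties

There are absolute constants $c_0,c_1,c_2$ for which the following two theorems hold under (2).

**Theorem 1.** If $\ell^{c_1}\rho_\star\le\rho\le\Delta^2/n$, the detector has risk $O(\ell^{-2})$.

**Theorem 2.** Let $r\ge20$ and $\rho\le\ell^{-c_1}\rho_\star$. Then every nonadaptive receiver has risk at least $1-o(1)$. If $r\ge\ell^2$, the same holds for every adaptive receiver.

The upper limit on $\rho$ in Theorem 1 excludes only targets that exceed the quantization noise after beamforming a single snapshot. The proof is unchanged if the true power lies in $[\rho,2\rho]$. Running the test for $O(\ell)$ dyadic values therefore removes the need to know $\rho$.

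Within the range of the theorems, the necessary and sufficient number of snapshots is, up to logarithms,
$$\max\left\{\Bigl(\frac{\Delta\sigma}{n\rho}\Bigr)^2,\ \Bigl(\frac{\Delta^2r}{n^2\rho}\Bigr)^2,\ \Bigl(\frac{\Delta^2r}{n\rho}\Bigr)^{2/3}\right\}.$$
When the middle term dominates, doubling the array is worth one bit of resolution. In the white noise model it is worth half a bit.

Adaptive thresholds give exponentially accurate recovery of a fixed vector [12]. Theorem 2 shows that they give no polynomial gain against clutter that is renewed in each snapshot.

*Remark 3.* Theorem 2 needs some lower bound on the rank. Take $r=d=q=1$, $\sigma=0$ and zero thresholds. Under $\mathcal H_0$ at most two sign patterns occur. By (3) and Lagrange's identity, some two antennas satisfy $|a_iS_k-a_kS_i|\ge\sqrt\kappa/\ell^2$. Under $\mathcal H_1$, each of their four sign pairs then has probability $\gtrsim\sqrt{\rho/\kappa}$. Hence a power of about $\kappa/m^2$ is detectable, which is below $\rho_\star$ when $m$ is polynomially larger than $n^{4/3}$.

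## V. Conclusion

With finite resolution, the clutter power limits blind detection through the law (1). Dithered thresholds and a recursive volume detector attain it. We have not determined the logarithmic factors, the limit for ranks below 20 or above the range (2), or the value of adaptation when $r<\ell^2$. The results are asymptotic, and the sample splitting was chosen for the proof rather than for small arrays.

## Appendix A. Proof of Theorem 1

Rescale so that $\Delta=1$, and put $\eta=r/\sqrt\nu\le\ell^{-c_0}$. Let $X$ and $\Xi$ have columns $x_t$ and $\xi_t$, and let $C=AX$. Put $\Theta=\sqrt\rho\,S\Xi$ under $\mathcal H_1$ and $\Theta=0$ under $\mathcal H_0$. Finally let $Q=S^\top P_A^\perp S$.

The exponents hidden in $\lesssim$ do not depend on $c_0,c_1,c_2$. We choose $c_2$ first, then $c_1$, then $c_0$. In particular, any quantity $\lesssim\eta$ may be taken below $1/2$.

### A. Regular data and pilots

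Truncate each $w_{it}$ symmetrically to $[-\ell,\ell]$. This changes the data with probability $O(N^{-2})$. With probability $1-O(N^{-2})$, the following also hold.

1. For all $i,t$, we have $|C_{it}|\le\ell q$, $\|x_t\|\le\ell\sqrt r$ and $\|\xi_t\|_\infty\le\ell$.
2. For each column group $T$, the eigenvalues of $X_TX_T^\top$ and $\Xi_T\Xi_T^\top$ lie in $[m'/2,2m']$. The projection of $\Xi_T$ onto the row space of $X_T$ has norm $\lesssim\sqrt r$.
3. For each row group $I$,
$$A_I^\top A_I\succeq\frac{A^\top A}{2g},\qquad \|g\,S_I^\top P_{A_I}^\perp S_I-Q\|\lesssim\eta n. \tag{8}$$

The first two items are Gaussian concentration. For the third, let $M=[A(A^\top A)^{-1/2},\,S/\sqrt n]$. It has norm $\lesssim1$, and its rows have squared norm $\lesssim r/n$. Bernstein's inequality gives $\|gM_I^\top M_I-M^\top M\|\lesssim\sqrt{r/n}\le\eta$. The upper left block and its Schur complement give (8).

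Condition on $X$, $\Xi$ and the groups, and assume these properties. Then $|y_{it}|\le D$ and $|\Theta_{it}|\lesssim\sqrt\rho$. On every block, the $r$th singular value of $C$ is $\gtrsim\sqrt{N/r}$.

Write every reading as $Z=C+F$, where $F=\Theta+E$. At level 0, the entries of $E$ are independent, centered and $\lesssim1$. Since $\rho\le1/n$, Bernstein's inequality gives $\|F\|\lesssim\sqrt{\max(n,m)}$ on all pilot blocks, except with probability $O(N^{-2})$.

If $\widehat U$ holds the top $r$ left singular vectors of $C+F$, then $\|(I-\widehat U\widehat U^\top)C\|\le2\|F\|$. The sines of the principal angles between $\widehat U$ and the clutter range are therefore $\lesssim\sqrt{r/\nu}$. So the range of $A_I$ has an orthonormal basis $U_I^0$ with $\|\widehat U-U_I^0\|_F\lesssim\eta$.

By (3) and (8), the rows of $U_I^0$ lie in the ball used in Step 1. Projection onto that ball cannot increase the distance. The same argument applies to a basis $V_T^0$ of the row space of $X_T$. Thus
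$$\|U_I-U_I^0\|_F+\|V_T-V_T^0\|_F\lesssim\eta. \tag{9}$$
From now on we also condition on pilot blocks satisfying (9).

### B. Accuracy of the recursion

Call a level-$k$ block *accurate* if $k=0$, or if all its entries satisfy
$$|\widehat C_{it}-C_{it}|+|\Theta_{it}|+\ell\sigma\le h_k.$$
This event depends only on the block's descendants. By Remark 2, the block's own noise and thresholds are independent of them.

Given the descendants of an accurate block, Lemma 1 shows that its errors $E_e$ are independent, centered and $\lesssim1$, with variance $\lesssim h_k$. So for each fixed coefficient array $c$, with probability at least $1-N^{-10}$,
$$\Bigl|\sum_ec_eE_e\Bigr|\lesssim\sqrt{h_k}\,\|c\|_2+\|c\|_\infty. \tag{10}$$
We use (10) for at most $N^3$ arrays, all determined by the conditioned variables. We may therefore assume that it holds for all of them on every accurate block. Note that $r/\nu\le h_k\le1$ at every level used.

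**Lemma 2.** If the three children of a block are accurate at level $k-1$, then, with $h=h_{k-1}$,
$$|\widehat C_{it}-C_{it}|\lesssim\sqrt{hr/\nu}+r\sqrt\rho.$$

*Proof.* Use the notation of (7), and put
$$K=U^\top C_{I'T'}V,\qquad \alpha^\top=a_i^\top(U^\top A_{I'})^{-1},\qquad \beta=(X_{T'}V)^{-1}x_t.$$
By (3), (8) and (9),
$$\|K^{-1}\|\lesssim\sqrt{r/N},\qquad \|\alpha\|\lesssim\sqrt{r/n},\qquad \|\beta\|\lesssim\sqrt{r/m}.$$
Let $f^\top=F_{iT'}V$, $f'=U^\top F_{I't}$ and $G=U^\top F_{I'T'}V$. Then $C_{it}=\alpha^\top K\beta$ and
$$\widehat C_{it}=(\alpha^\top K+f^\top)(K+G)^{-1}(K\beta+f').$$
Expanding gives the identity
$$\widehat C_{it}-C_{it}=\alpha^\top f'+f^\top\beta-\alpha^\top G\beta+(f-G^\top\alpha)^\top(K+G)^{-1}(f'-G\beta). \tag{11}$$

Consider first the contribution of $E$. The vector $U\alpha$ has Euclidean norm $\lesssim\sqrt{r/n}$ and entries $\lesssim r/n$. The same holds for $V\beta$ with $m$ in place of $n$. By (10), $E$ contributes $\lesssim\sqrt{hr/\nu}$ to the three linear terms. It contributes $\lesssim\sqrt h$ to each entry of $f$, $f'$ and $G$.

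The target contributes $\lesssim\sqrt{\rho m}$, $\sqrt{\rho n}$ and $\sqrt{\rho N}$ to the norms of $f$, $f'$ and $G$, respectively. It therefore contributes $\lesssim r\sqrt\rho$ to the linear terms.

Using $r^2\le\nu$ and $\rho\le1/n$, we obtain
$$\|K^{-1}\|\,\|G\|\lesssim\sqrt{r/N}\,(r+\sqrt m)\lesssim\eta, \tag{12}$$
$$\|f-G^\top\alpha\|\lesssim\sqrt{rh}+\sqrt{\rho mr},\qquad \|f'-G\beta\|\lesssim\sqrt{rh}+\sqrt{\rho nr}.$$
The last term of (11) is thus $\lesssim r^{3/2}(\sqrt{h/\nu}+\sqrt\rho)^2$. Since $r(\sqrt{h/\nu}+\sqrt\rho)\le2\eta$, it obeys the stated bound. ∎

Choose $c_2$ so large that the bound of Lemma 2, plus $|\Theta_{it}|+\ell\sigma$, is at most $\sqrt{h_{k-1}h_*}$. By induction, all blocks are accurate.

Put $h=h_{k_*}$. If $k_*>0$, then $h\le h_*N^{1/\ell}=eh_*$. If $k_*=0$, then $h\le h_*$. So $h\le eh_*$ in both cases.

### C. The test statistic

Put $P=\rho n^2m$ and $\epsilon^2=nh\sqrt m/P$. The hypothesis on $\rho$ and the bound $r\le\sqrt m$ give $\rho\ge\ell^{c_1}r^2/(n^2m)$. Consequently
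$$\epsilon^2\le e\,\ell^{c_2}\bigl(\ell^{-c_1}+\ell^{-c_1/2}\bigr). \tag{13}$$

Fix $a\in\{1,2\}$ and write $I=I_a$, $U=U_I$, $V=V_{T_1}$ and $W=W_a$. Define $K$ and $G$ as above, now for the block $(I,T_1)$. The bound (12) still holds. The ideal beamformer
$$W_0^\top=S_I^\top-S_I^\top A_I(U^\top A_I)^{-1}U^\top$$
annihilates $A_I$. By (9), $\|W_0-P_{A_I}^\perp S_I\|\lesssim\eta\sqrt n$, and the entries of $W_0$ are $\lesssim\sqrt r$.

Since $W^\top Z_{IT_1}V=0$, we have
$$W^\top=W_0^\top-R(K+G)^{-1}U^\top,\qquad R=W_0^\top F_{IT_1}V.$$
By (10), $E$ contributes $\lesssim\sqrt{nh}$ to each entry of $R$. Also $\|\Xi_{T_1}V\|\lesssim\sqrt r+\eta\sqrt m\lesssim\eta\sqrt m$. Therefore
$$\|R\|_F\lesssim\sqrt{rnh}+\eta\sqrt P\le(\epsilon+\eta)\sqrt P.$$
The first of these bounds gives $\|R(K+G)^{-1}\|\lesssim\sqrt r\le\eta\sqrt n$. Together with (8), this yields
$$\|W\|\lesssim\sqrt n,\qquad \|W^\top S_I-Q/g\|\lesssim\eta n.$$

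The clutter that leaks through the beamformer is
$$W^\top C_{IT_2}=-R\,(I+K^{-1}G)^{-1}(X_{T_1}V)^{-1}X_{T_2}.$$
Its Frobenius norm is at most $8\|R\|_F$. We conclude that
$$B_a=B+D_a+W_a^\top E_{I_aT_2},\qquad \|D_a\|_F\lesssim(\epsilon+\eta)\sqrt P.$$
Here $B=0$ under $\mathcal H_0$, and $B=\sqrt\rho\,Q\,\Xi_{T_2}/g$ under $\mathcal H_1$. In the latter case (3) gives
$$P/(16\ell^{10})\le\|B\|_F^2\lesssim P.$$

Now condition on everything except the noise and thresholds in the two blocks $(I_a,T_2)$. The columns of the two matrices $W_a^\top E_{I_aT_2}$ are independent and centered, with covariance of norm $\lesssim nh$. The inner product of the two matrices has standard deviation $\lesssim nh\sqrt m=\epsilon^2P$. The inner product of either with a fixed matrix of Frobenius norm $\lesssim\sqrt P$ has standard deviation $\lesssim\epsilon P$.

By Chebyshev's inequality, with probability $1-O(\ell^{-2})$,
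$$\bigl|\mathcal T-\|B\|_F^2\bigr|\lesssim(\epsilon+\eta)P.$$
By (13), the error is below $P/\ell^{11}$ once $c_1$ and $c_0$ are large. The test is then correct under both hypotheses. ∎

## Appendix B. Proof of Theorem 2

Rescale so that $\kappa=\ell$, and hence $\Delta=\sqrt\ell/q$. Draw $a_i=\gamma_i/\sqrt r$, with independent standard Gaussian $\gamma_i$.

With probability $1-o(1)$, we have $\|a_i\|^2\le\ell$ for all $i$ and $A^\top A\succeq nI/(4r)$. The range of $A$ is uniformly distributed, so Markov's inequality also gives $\|P_A^\perp S\|^2\ge n/8$ with probability $1-o(1)$. These properties imply $A\in\mathcal A$. It therefore suffices to show that the two laws of the receiver's outputs, averaged over $A$, are $o(1)$ apart in total variation.

As before, $\Theta$ denotes the target matrix, which is zero under $\mathcal H_0$.

### A. An ideal experiment

**Lemma 3.** Let $\Pi_1,\dots,\Pi_m$ be functions of side information that is independent of $\Xi$ and has the same law under both hypotheses. At time $t$, an observer uses the side information and past observations to choose precisions $\pi_{it}\ge0$ with $\sum_i\pi_{it}\le\Pi_t$. It then sees each $\sqrt{\pi_{it}}\,\Theta_{it}$ plus independent standard Gaussian noise. The Kullback–Leibler divergence of $\mathcal H_1$ from $\mathcal H_0$ is at most
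$$\tfrac14d^3\rho^2\sum_t\mathbb E\,\Pi_t^2.$$

*Proof.* Columns with $\Pi_t=0$ carry no information. For the others, give the observer
$$\zeta_t=\mathbf 1_{\mathcal H_1}\sqrt\rho\,\xi_t+(d\Pi_t)^{-1/2}z_t,$$
with $z_t$ standard Gaussian. Let $\widetilde S$ have rows $\sqrt{\pi_{it}}S_i$, so that $\|\widetilde S\|^2\le d\Pi_t$. The observation at time $t$ can be generated as $\widetilde S\zeta_t$ plus Gaussian noise of covariance $I-\widetilde S\widetilde S^\top/(d\Pi_t)$.

Given the side information, each coordinate of $\zeta_t$ has divergence $\frac12(\theta-\ln(1+\theta))\le\theta^2/4$, where $\theta=\rho d\Pi_t$. Summing and applying data processing proves the claim. ∎

We will simulate the receiver from this experiment, up to total variation $o(1)$ under each hypothesis. The simulation will have a parameter $\lambda\le1/2$ with
$$\lambda\gtrsim\sigma+\Delta r/\nu,\qquad \mathbb E\,\Pi_t^2\lesssim(nq/\lambda)^2. \tag{14}$$
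Lemma 3 then bounds the divergence by a quantity $\lesssim(\rho/\rho_\star)^2$. Pinsker's inequality proves the theorem for large $c_1$.

Take $\lambda=\max\{\min(\sigma,1/2),\lambda_0\}$, where $\lambda_0\gtrsim\Delta r/\nu$ is specified below. Split off a Gaussian *blur* $B$ in one of three ways.

- **(a)** If $\lambda>\lambda_0$, let $B$ be an independent component of the thermal noise, with variance $\lambda^2$.
- **(b)** If $\lambda=\lambda_0$ and $n\le m$, write $x_t=\sqrt{1-\lambda^2}\,x_t^0+\lambda x_t^1$ and put $B_{it}=\lambda\langle\gamma_i,x_t^1\rangle/\sqrt r$.
- **(c)** If $\lambda=\lambda_0$ and $m<n$, write $\gamma_i=\sqrt{1-\lambda^2}\,\gamma_i^0+\lambda\gamma_i^1$ and put $B_{it}=\lambda\langle\gamma_i^1,x_t\rangle/\sqrt r$.

The new vectors are independent and standard Gaussian. Set $x_t^0=x_t$ and $\gamma_i^0=\gamma_i$ when these are not split. In every case,
$$y_{it}=M_{it}+B_{it}+\Theta_{it},\qquad M_{it}=c\,\langle\gamma_i^0,x_t^0\rangle/\sqrt r+\text{independent noise},$$
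with $\sqrt3/2\le c\le1$.

For large $c_1$ we have $\rho\le\lambda^2$. Hence $|y_{it}-M_{it}|\le2\lambda\ell^2$ for all entries, with probability $1-o(1)$. Call an entry *active* if one of its thresholds is within $2\lambda\ell^2$ of $M_{it}$. On this event, the outputs of all other entries are determined by $M$.

### B. Adaptive receivers, $r\ge\ell^2$

Put $j=\lfloor r/\ell\rfloor\ge\ell/2$, $\omega=1/(2e^5)$ and $p=2q\lambda\ell^2/\omega$. Let $\lambda_0$ be the value of $\lambda$ for which $e^5\nu p=j$. Put $u=\lceil e^5np\rceil$, so that $u\ge j$, with equality in case (b).

Apply (5) with $t=e^4$ to at most $2N^j\le2e^r$ subsets. With probability $1-o(1)$, every $j$ of the vectors $\gamma_i^0/\sqrt r$ have Gram matrix at least $\omega^2I$. So do every $j$ of the vectors $x_t^0/\sqrt r$.

*Few entries are active.* Condition on vectors $\gamma_i^0$ with this property and on the past. The thresholds at time $t$ are independent of $x_t^0$. Any $k\le j$ coordinates of column $t$ of $M$ have joint density at most $(2\omega)^{-k}$. The active region of one coordinate has length at most $4q\lambda\ell^2$. Thus those $k$ entries are all active with probability at most $p^k$.

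It follows that a column has $u$ or more active entries with probability at most
$$\binom njp^j\Big/\binom uj\le(enp/u)^j\le N^{-2}.$$
In case (c), successive conditioning shows that a row has $j$ or more active entries with probability at most $\binom mjp^j\le N^{-2}$.

*The modified experiment.* Compute the inactive outputs from $M$ alone. Abort if a Gram condition fails, or just before a column would violate one of these count bounds. Under either hypothesis, this changes the law of the outputs by $o(1)$.

Condition on $M$, $\gamma^0$, $x^0$ and the receiver's randomness. Then $B$ is a centered Gaussian array, with covariance $\Sigma$ say. On every set $J$ of entries that can be read without aborting,
$$\Sigma_J\succeq\lambda^2\omega^2I.$$
In case (a) this is immediate. In case (b), columns are independent and each contains at most $j$ entries of $J$. In case (c), the same holds for rows.

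*The simulation.* Put $\pi=2/(\lambda\omega)^2$. At each new active entry $e$, generate the blur as $\pi^{-1/2}z_e+R_e$. Here $z_e$ is fresh standard Gaussian noise. The variable $R_e$ is drawn from the Gaussian conditional law with covariance $\Sigma-\pi^{-1}I$, given the previously drawn values of $R$. This matrix is positive definite on every set that is read.

This gives the correct law even though the entries are chosen adaptively. To see it, fix $\Xi$. A sequence $b$ of blur values then determines the set $J$ that is read. Integrating out $R$, the density of that sequence is the convolution of the Gaussian densities with covariances $\Sigma_J-\pi^{-1}I$ and $\pi^{-1}I$, evaluated at $b$. This is the density with covariance $\Sigma_J$, as in the modified experiment.

The simulation needs only $\Theta_e+\pi^{-1/2}z_e$ at active entries. The active set of each column is known before that column is observed. Lemma 3 therefore applies with $\Pi_t=u\pi\lesssim nq/\lambda$, which proves (14).

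### C. Nonadaptive receivers, $20\le r<\ell^2$

Condition on the thresholds. Put $\lambda_0=1/(2q\nu)$ and $p=q\lambda$, so that $np\ge1/2$. Since $r\lesssim1$, the first part of (14) holds.

For a set $J$ of at most five independent standard Gaussian vectors divided by $\sqrt r$, let $\omega_J$ be the smaller of 1 and their least singular value. By (5) with $k=5$ and monotonicity under taking subsets,
$$\mathbb E\,\omega_J^{-14}=O(1). \tag{15}$$

In case (a), observe each active entry with precision $\lambda^{-2}$. The density bound used above and (15) show that one entry is active with probability $\lesssim p$. Two entries of a column are both active with probability $\lesssim p^2$. Hence $\mathbb E\Pi_t^2\lesssim(np+n^2p^2)/\lambda^4$, which gives (14).

In cases (b) and (c), a few groups of entries will be crowded, and we refine the blur on them. Call the columns in case (b), or the rows in case (c), *lines*. There are $L=\max(n,m)$ lines, each with $\nu$ entries, and $\nu p=1/2$.

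The clutter on a line has the form $\langle\beta(1),z_e\rangle/\sqrt r$. Here $\beta$ is a standard Brownian motion in $\mathbb R^r$, independent across lines. The vectors $z_e$ are the $\gamma_i$ in case (b) and the $x_t$ in case (c). They define $\omega_J$ for sets $J$ of entries of a line.

*The stopping rule.* Put $\lambda_k=2^{-k}\lambda$ for $0\le k\le k_1=\lfloor\frac14\log_2L\rfloor$. Let $M_e^k$ be the clutter-plus-noise value with $\beta(1)$ replaced by $\beta(1-\lambda_k^2)$. For large $c_1$,
$$\rho\le\lambda^2\nu/(n\sqrt m)\le\lambda^2/\sqrt L\le\lambda_{k_1}^2.$$
So, with probability $1-o(1)$, we have $|y_e-M_e^k|\le2\lambda_k\ell^2$ for all $e$ and $k$.

Let $J_{-1}$ be the whole line. Let $J_k$ consist of the entries of $J_{k-1}$ that have a threshold within $2\lambda_k\ell^2$ of $M_e^k$. The density bound gives, for $|J|\le5$,
$$\mathbb P(J\subseteq J_k\mid z)\lesssim(2^{-k}p/\omega_J)^{|J|}. \tag{16}$$
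Stop the line at the first $k\le k_1$ with $|J_k|\le4$. By (15) and (16), the probability that some line fails to stop is $\lesssim L\,2^{-5k_1}\lesssim L^{-1/4}$. In that event we abort, and assign zero precision to the failed lines.

*The simulation.* Reveal $z$, the thermal noise, and each Brownian path up to its stopping time. The output of a discarded entry is computed from $M_e^k$ at the level where it was discarded.

By the Markov property, the remaining blur on the final set $J_k$ is Gaussian with covariance at least $\lambda_k^2\omega_{J_k}^2I$. It is thus the sum of white noise of this variance and an independent Gaussian vector. So the outputs can be simulated, up to total variation $o(1)$, with precision
$$\pi_e=(\lambda_k\omega_{J_k})^{-2}\quad\text{for } e\in J_k,$$
and zero precision elsewhere. Put $\Pi_t=\sum_i\pi_{it}$.

*The moments.* If a line stops at $k\ge1$, there is a five-element set $J$ with $J_k\subseteq J\subseteq J_{k-1}$, and $\omega_J\le\omega_{J_k}$. Apply (16) to this set, and to $J_0$ itself when $k=0$. Since $\sum_k4^{ak}2^{-5k}$ converges for $a=1,2$,
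$$\mathbb E(\pi_e^a\mid z)\lesssim\lambda^{-2a}\sum_{J\ni e,\ |J|\le5}p^{|J|}\,\omega_J^{-|J|-2a}.$$
There are at most $\nu^{s-1}$ sets of size $s$ in this sum. By (15) and Minkowski's inequality,
$$\mathbb E\pi_e^2\lesssim p/\lambda^4,\qquad \mathbb E\bigl[\mathbb E(\pi_e\mid z)^2\bigr]\lesssim p^2/\lambda^4.$$

In case (b), $\Pi_t$ has at most four nonzero terms, so $\mathbb E\Pi_t^2\lesssim np/\lambda^4$. In case (c), its terms are independent given $z$, so $\mathbb E\Pi_t^2\lesssim(np+n^2p^2)/\lambda^4$. Since $np\ge1/2$, both bounds give (14). ∎
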